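\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Stiefel}{\mathrm{St}}
\newcommand{\lu}{\mathrm{L}}
\newcommand{\ru}{\mathrm{R}}
\DeclareMathOperator{\TTrank}{rank_\mathrm{TT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{A Short Proof of an Angle Condition on the Tangent Cone to the Variety of Third-Order Tensors of Bounded Tensor-Train Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of an angle condition for third-order TTDs}
\institute{}
\maketitle

\begin{abstract}
Vermeylen, Olikier, and Van Barel (2023) established an angle condition for an approximate projection onto the tangent cone to the variety of third-order tensors of bounded tensor-train rank. A short proof of their theorem is given, for the same algorithm and with the same constant. The output is shown to be the image of the input under two commuting orthogonal projections, one for each unfolding, which reduces the angle condition to a single chain of inequalities. Neither a parametrization of the tangent cone nor a description of the exact projection is needed. An example is presented in which the constant is attained.
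\end{abstract}

\section{Introduction}
A descent method on a nonsmooth set looks for its search directions in the tangent cone to that set \cite[Chap.~6]{RW}. The set considered here is the variety
\begin{equation*}
\mathcal{M} := \{Z \in \R^{n_1 \times n_2 \times n_3} \mid \TTrank(Z) \le (k_1, k_2)\},
\end{equation*}
where $k_1 \le n_1$, $k_2 \le n_3$, and $\TTrank$ is the tensor-train rank (see Section~\ref{subsec:TTD}). We fix $X \in \mathcal{M}$, let $T$ be the tangent cone to $\mathcal{M}$ at $X$, and write $(r_1, r_2) := \TTrank(X)$ and $s_i := k_i - r_i$. Given $Y \in \R^{n_1 \times n_2 \times n_3}$, let $\hat{Y}$ be a point of $T$ nearest to $Y$ in the Frobenius norm. A tensor $\tilde{Y} \in T$ satisfies the \emph{angle condition} \cite[Definition~2.5]{SU} with constant $\omega \in (0,1]$ if
\begin{equation}
\label{eq:angle}
\langle Y, \tilde{Y} \rangle \ge \omega \|\hat{Y}\| \|\tilde{Y}\|.
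\end{equation}

Kutschan \cite[\S 5.4]{K19} constructed such a $\tilde{Y}$ with $\omega = \frac{1}{6\sqrt{n_1 n_2 n_3}}$. For $(r_1, r_2) \ne (k_1, k_2)$, Vermeylen, Olikier, and Van Barel \cite[Theorem~1]{VOV} proved that an alternating SVD method achieves
\begin{equation}
\label{eq:omega}
\omega = \sqrt{\max\{\theta_1, \theta_2\}}, \qquad \theta_1 := \frac{s_1}{n_1 - r_1}, \qquad \theta_2 := \frac{s_2}{n_3 - r_2},
\end{equation}
where $r_1 < n_1$ and $r_2 < n_3$ are understood. Their proof, the only one that we know of, has three stages. It changes the orthogonality conditions in Kutschan's parametrization of $T$ \cite{K18}, determines six of the eight parameters of $\hat{Y}$ from the other two, and compares the expansions of $\|\tilde{Y}\|^2$ and $\|\hat{Y}\|^2$.

We replace these stages by one identity. The output of the method is $\tilde{Y} = L_U R_V Y$, where $L_U$ and $R_V$ are \emph{commuting} orthogonal projections attached to the left and right unfoldings, and each SVD optimizes one of the two factors. The exact projection $\hat{Y}$ then has to be compared with a single factor, which is a question about matrices. The only theorem used without proof is that of Eckart and Young.

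Several ingredients come from earlier work. Treating the unfoldings separately is suggested by Kutschan's result that $T$ is an intersection of matrix tangent cones \cite{K18}. The projection onto one such cone by an SVD, with a loss factor of the type $\theta_i$, is due to Schneider and Uschmajew \cite[\S 3]{SU}. The four projections of Section~\ref{subsec:TTD} are those of Lubich, Oseledets, and Vandereycken \cite{LOV}, and the right-hand side of \eqref{eq:product} has a Tucker analogue in \cite[(3.2)]{GPY}. From \cite{VOV} we keep the idea that only the second SVD causes a loss. What we add is the commuting factorization and the proof built on it.

Section~\ref{sec:prelim} constructs $L_U$ and $R_V$. Section~\ref{sec:main} recalls the method of \cite{VOV} and proves its angle condition (Theorem~\ref{thm:main}). Section~\ref{sec:example} exhibits a case of equality.

\section{Preliminaries}
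\label{sec:prelim}
After recalling a property of the SVD in Section~\ref{subsec:proj}, we attach four orthogonal projections to $X$ in Section~\ref{subsec:TTD} and relate them to $T$ in Section~\ref{subsec:cone}. Reversing the order of the three modes exchanges left and right, so we prove only one of any two statements related by this symmetry.

\subsection{Orthogonal Projections}
\label{subsec:proj}
For an orthogonal projection $P$, we write $P^\perp := I - P$. A product of two commuting orthogonal projections is an orthogonal projection. The set of $n \times p$ matrices with orthonormal columns is denoted by $\Stiefel(p, n)$, and $P_U := UU^\top$ for $U \in \Stiefel(p, n)$. We allow $p = 0$, in which case $P_U = 0$. The next fact is standard; compare \cite[Lemma~1]{VOV}.

\begin{lemma}
\label{lem:svd}
Let $A$ be a matrix with $n$ rows and rank at most $m$, where $1 \le m \le n$. If $U \in \Stiefel(s, n)$ consists of $s \le m$ leading left singular vectors of $A$, then $U$ minimizes $\|P_U^\perp A\|$ on $\Stiefel(s, n)$, and $\|P_U^\perp A\|^2 \le (1 - \frac{s}{m}) \|A\|^2$.
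\end{lemma}

\begin{proof}
By the Eckart--Young theorem, $P_U A$ is nearest to $A$ among all matrices of rank at most $s$, which gives the first claim. Moreover, $\|A\|^2$ is a sum of $m$ squared singular values, and $\|P_U^\perp A\|^2$ is the sum of the $m - s$ smallest of them.
\qed
\end{proof}

\subsection{The Tensor-Train Decomposition}
\label{subsec:TTD}
A tensor $Z \in \R^{a \times n_2 \times b}$ has a left unfolding $Z^{\lu} \in \R^{a \times n_2 b}$ and a right unfolding $Z^{\ru} \in \R^{a n_2 \times b}$, and $\TTrank(Z) := (\rank Z^{\lu}, \rank Z^{\ru})$. Its contraction with matrices $M$ and $N$ along modes 1 and 3 satisfies
\begin{equation}
\label{eq:unfold}
(M \cdot Z \cdot N)^{\lu} = M Z^{\lu} (N \otimes I_{n_2}), \qquad
(M \cdot Z \cdot N)^{\ru} = (I_{n_2} \otimes M) Z^{\ru} N.
\end{equation}
Hence $\TTrank(M \cdot Z \cdot N)$ is at most $\TTrank(Z)$ and at most $(\rank M, \rank N)$.

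For $Z \in \R^{n_1 \times n_2 \times n_3}$, let $P_1 Z$ be obtained by projecting the columns of $Z^{\lu}$ orthogonally onto the column space of $X^{\lu}$, and $P_{23} Z$ by projecting its rows onto the row space of $X^{\lu}$. Define $P_{12}$ (columns) and $P_3$ (rows) in the same way from the right unfoldings. These four orthogonal projections fix $X$. The subscripts list the modes on which they act, and operators acting on disjoint sets of modes commute. By definition,
\begin{equation}
\label{eq:ranges}
\ran P_{23} = \{M \cdot X \mid M \in \R^{n_1 \times n_1}\}, \quad
\ran P_{12} = \{X \cdot N \mid N \in \R^{n_3 \times n_3}\}.
\end{equation}

Coordinates are needed only to read the formulas of \cite{VOV}. These use tensor-train decompositions \cite{O} $X = X_1' \cdot X_2' \cdot X_3 = X_1 \cdot X_2'' \cdot X_3''$ with $X_2', X_2'' \in \R^{r_1 \times n_2 \times r_2}$, where $X_1'$ and $X_2'^{\ru}$ have orthonormal columns, and $X_2''^{\lu}$ and $X_3''$ have orthonormal rows. By \eqref{eq:unfold}, the matrices $X_1'$, $(I_{n_2} \otimes X_1') X_2'^{\ru}$, $X_2''^{\lu} (X_3'' \otimes I_{n_2})$, and $X_3''$ provide orthonormal bases of the four spaces above. Therefore,
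\begin{equation}
\label{eq:coord}
\begin{aligned}
P_1 Z &= P_{X_1'} \cdot Z, &\quad (P_{12} Z)^{\ru} &= (I_{n_2} \otimes X_1') \, P_{X_2'^{\ru}} \, (X_1'^{\top} \cdot Z)^{\ru},\\
P_3 Z &= Z \cdot P_{X_3''^{\top}}, &\quad (P_{23} Z)^{\lu} &= (Z \cdot X_3''^{\top})^{\lu} \, P_{(X_2''^{\lu})^\top} \, (X_3'' \otimes I_{n_2}).
\end{aligned}
\end{equation}
In the two formulas on the right, replacing the middle factor $P$ by $P^\perp$ yields $P_1 - P_{12}$ and $P_3 - P_{23}$, respectively.

\subsection{The Tangent Cone to the Low-Rank Variety}
\label{subsec:cone}
The tangent cone $T$ is the closed cone formed by all limits of $(X^{(j)} - X)/t_j$ with $X^{(j)} \in \mathcal{M}$ and $t_j \downarrow 0$. Since $t = 1$ minimizes $\|Y - t\hat{Y}\|^2$ on $(0, \infty)$,
\begin{equation}
\label{eq:cone}
\langle Y, \hat{Y} \rangle = \|\hat{Y}\|^2 = \|Y\|^2 - \|Y - \hat{Y}\|^2.
\end{equation}
In particular, \eqref{eq:angle} does not depend on the choice of $\hat{Y}$. Let
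\begin{equation*}
\mathcal{U}_p := \{U \in \Stiefel(p, n_1) \mid X_1'^{\top} U = 0\}, \qquad
\mathcal{V}_q := \{V \in \Stiefel(q, n_3) \mid X_3'' V = 0\}.
\end{equation*}
For $U \in \mathcal{U}_p$ and $V \in \mathcal{V}_q$, we let $P_U$ act on mode 1 and $P_V$ on mode 3, and define the orthogonal projections
\begin{align*}
Q_U &:= P_1^\perp - P_U = P_U^\perp P_1^\perp, & L_U &:= I - Q_U P_{23}^\perp,\\
Q_V &:= P_3^\perp - P_V = P_V^\perp P_3^\perp, & R_V &:= I - Q_V P_{12}^\perp.
\end{align*}
Although $P_{12}$ and $P_{23}$ share a mode, $L_U$ and $R_V$ commute.

\begin{lemma}
\label{lem:commute}
For all $U \in \mathcal{U}_p$ and $V \in \mathcal{V}_q$,
\begin{equation}
\label{eq:product}
L_U R_V = R_V L_U = Q_U^\perp Q_V^\perp + P_{23} Q_U + P_{12} Q_V.
\end{equation}
\end{lemma}

\begin{proof}
As $Q_U X = Q_V X = 0$, \eqref{eq:ranges} gives $Q_U P_{12} = 0$ and $Q_V P_{23} = 0$, and the adjoint of the latter is $P_{23} Q_V = 0$. Thus,
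\begin{equation}
\label{eq:key}
(Q_U P_{23}^\perp)(Q_V P_{12}^\perp) = Q_U Q_V P_{12}^\perp = Q_V Q_U P_{12}^\perp = Q_U Q_V.
\end{equation}
Hence $L_U R_V = I - Q_U P_{23}^\perp - Q_V P_{12}^\perp + Q_U Q_V$, which is the right-hand side of \eqref{eq:product}. Being self-adjoint, it also equals $R_V L_U$.
\qed
\end{proof}

We need two facts about $T$. Both follow from \cite{K18}, but direct proofs are short. The compactness argument for the first is that of Olikier, Mlinari\'c, Absil, and Uschmajew \cite[\S 5.1.2]{OMAU}, and the curve for the second is a variant of Kutschan's.

\begin{lemma}
\label{lem:cone}
\textup{(i)} Every $G \in T$ satisfies $L_U G = G$ for some $U \in \mathcal{U}_{s_1}$, and $R_V G = G$ for some $V \in \mathcal{V}_{s_2}$.
\textup{(ii)} If $U \in \mathcal{U}_{s_1}$ and $V \in \mathcal{V}_{s_2}$, then $\ran (L_U R_V) \subseteq T$.
\end{lemma}

\begin{proof}
(i) Write $G = \lim (X^{(j)} - X)/t_j$ as above. Choose orthogonal projections $Q^{(j)}$ of rank $n_1 - k_1$ in $\R^{n_1}$, acting on mode 1, with $Q^{(j)} X^{(j)} = 0$. By compactness, we may assume that they converge to an orthogonal projection $Q$ of the same rank. Then $QX = 0$, so $Q = Q_U$ for some $U \in \mathcal{U}_{s_1}$. The commuting operators $Q^{(j)}$ and $P_{23}^\perp$ annihilate $X^{(j)}$ and $X$, respectively, so $Q^{(j)} P_{23}^\perp (X^{(j)} - X)/t_j = 0$. In the limit, $Q_U P_{23}^\perp G = 0$.

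(ii) By \eqref{eq:product} and \eqref{eq:ranges}, $L_U R_V Z = H + M \cdot X + X \cdot N$ for some matrices $M$ and $N$, where $H := Q_U^\perp Q_V^\perp Z$. Since $Q_U^\perp$ and $Q_V^\perp$ act by matrices of ranks $k_1$ and $k_2$, the tensor $X + tH = Q_U^\perp Q_V^\perp (X + tZ)$ lies in $\mathcal{M}$. So does the curve $(I + tM) \cdot (X + tH) \cdot (I + tN)$, which leaves $X$ with velocity $L_U R_V Z$.
\qed
\end{proof}

\section{The Approximate Projection}
\label{sec:main}
We recall the method of \cite{VOV}, express it through $L_U$ and $R_V$ in Proposition~\ref{prop:steps}, and deduce Theorem~\ref{thm:main}. Our $U$ and $V$ are the matrices $U_1$ and $V_3^\top$ of that paper.\footnote{We correct two misprints of its arXiv version. A transpose is missing in $W_3$, and the loop condition has $\le \varepsilon$ in place of $> \varepsilon$, which would prevent any iteration.} The approximate projection is
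\begin{align*}
Y_\parallel(U, V) := {}& W_1 \cdot X_2'' \cdot X_3'' + X_1' \cdot X_2' \cdot W_3 + X_1' \cdot W_2 \cdot X_3''\\
&+ U \cdot V_2 \cdot X_3'' + X_1' \cdot U_2 \cdot V^\top + U \cdot Z_2 \cdot V^\top,
\end{align*}
where
\begin{align*}
W_1 &:= P_{X_1'}^\perp (Y \cdot X_3''^{\top})^{\lu} (X_2''^{\lu})^\top, &
W_3 &:= (X_2'^{\ru})^\top (X_1'^{\top} \cdot Y)^{\ru} P_{X_3''^{\top}}^\perp,\\
V_2^{\lu} &:= U^\top (Y \cdot X_3''^{\top})^{\lu} P_{(X_2''^{\lu})^\top}^\perp, &
U_2^{\ru} &:= P_{X_2'^{\ru}}^\perp (X_1'^{\top} \cdot Y)^{\ru} V,\\
W_2 &:= X_1'^{\top} \cdot Y \cdot X_3''^{\top}, &
Z_2 &:= U^\top \cdot Y \cdot V.
\end{align*}
The pair $(U, V)$ is computed by Algorithm~\ref{alg} from the matrices
\begin{align*}
A(V) &:= P_{X_1'}^\perp \Big( (Y \cdot P_V)^{\lu} + (Y \cdot X_3''^{\top})^{\lu} P_{(X_2''^{\lu})^\top}^\perp (X_3'' \otimes I_{n_2}) \Big),\\
B(U) &:= \Big( (P_U \cdot Y)^{\ru} + (I_{n_2} \otimes X_1') P_{X_2'^{\ru}}^\perp (X_1'^{\top} \cdot Y)^{\ru} \Big) P_{X_3''^{\top}}^\perp.
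\end{align*}
A \emph{left step} replaces $U$ by $s_1$ leading left singular vectors $U^+$ of $A(V)$. A \emph{right step} replaces $V$ by $s_2$ leading right singular vectors $V^+$ of $B(U)$. The orthogonality conditions of \cite{VOV} require $U^+ \in \mathcal{U}_{s_1}$ and $V^+ \in \mathcal{V}_{s_2}$. Singular vectors for nonzero singular values comply automatically, and any others are chosen accordingly. Ties are otherwise broken arbitrarily. The stopping test of \cite{VOV} depends on a tolerance $\varepsilon$ and an iteration bound $i_{\max}$; any test is allowed here.

\begin{algorithm}
\caption{The alternating SVD method of \cite[Algorithm~1]{VOV}}
\label{alg}
\begin{algorithmic}
\STATE Start from $U \in \mathcal{U}_{n_1 - r_1}$ and $V \in \mathcal{V}_{n_3 - r_2}$, i.e., from $P_U = P_1^\perp$ and $P_V = P_3^\perp$
\REPEAT
\IF{$\theta_2 > \theta_1$}
\STATE make a left step, then a right step
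\ELSE
\STATE make a right step, then a left step
\ENDIF
\UNTIL{the stopping test is met}
\ENSURE $U$, $V$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:steps}
For all $U \in \mathcal{U}_p$ and $V \in \mathcal{V}_q$, we have $Y_\parallel(U, V) = L_U R_V Y$. Moreover, a left step and a right step from $(U, V)$ satisfy, respectively,
\begin{align}
\label{eq:left}
\|L_{U^+} R_V Y\|^2 &= \max_{U' \in \mathcal{U}_{s_1}} \|L_{U'} R_V Y\|^2 \ge \theta_1 \|R_V Y\|^2,\\
\label{eq:right}
\|R_{V^+} L_U Y\|^2 &= \max_{V' \in \mathcal{V}_{s_2}} \|R_{V'} L_U Y\|^2 \ge \theta_2 \|L_U Y\|^2.
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:unfold} and \eqref{eq:coord}, the six terms of $Y_\parallel(U, V)$ are, in order, the images of $Y$ under
\begin{equation*}
P_1^\perp P_{23}, \quad P_3^\perp P_{12}, \quad P_1 P_3, \quad P_U (P_3 - P_{23}), \quad P_V (P_1 - P_{12}), \quad P_U P_V.
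\end{equation*}
These operators add up to $(P_1 + P_U)(P_3 + P_V) + Q_U P_{23} + Q_V P_{12}$, which is $L_U R_V$ by \eqref{eq:product}.

Let $Z := R_V Y$. The case $p = 0$ of \eqref{eq:key}, in which $Q_U = P_1^\perp$, gives
\begin{equation*}
P_1^\perp P_{23}^\perp Z = P_1^\perp (P_{23}^\perp - Q_V) Y = P_1^\perp (P_V + P_3 - P_{23}) Y.
\end{equation*}
By \eqref{eq:coord}, the left unfolding of this tensor is $A(V)$. Hence $\|A(V)\| \le \|Z\|$ and, for all $U' \in \mathcal{U}_{s_1}$,
\begin{equation*}
\|Z\|^2 - \|L_{U'} Z\|^2 = \|Q_{U'} P_{23}^\perp Z\|^2 = \|P_{U'}^\perp A(V)\|^2.
\end{equation*}
Lemma~\ref{lem:svd} with $m = n_1 - r_1$ now yields \eqref{eq:left}, and \eqref{eq:right} is symmetric.
\qed
\end{proof}

\begin{theorem}[Vermeylen, Olikier, and Van Barel]
\label{thm:main}
Let $(r_1, r_2) \ne (k_1, k_2)$. For every $Y \in \R^{n_1 \times n_2 \times n_3}$, every stopping test, and every output $(\tilde{U}, \tilde{V})$ of Algorithm~\ref{alg}, the tensor $\tilde{Y} := Y_\parallel(\tilde{U}, \tilde{V})$ lies in $T$ and satisfies \eqref{eq:angle} with $\omega$ given by \eqref{eq:omega}.
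\end{theorem}

\begin{proof}
By Proposition~\ref{prop:steps} and Lemma~\ref{lem:cone}(ii), $\tilde{Y} = L_{\tilde{U}} R_{\tilde{V}} Y \in T$. By Lemma~\ref{lem:commute}, $L_{\tilde{U}} R_{\tilde{V}}$ is an orthogonal projection, so $\langle Y, \tilde{Y} \rangle = \|\tilde{Y}\|^2$. It remains to show that $\|\tilde{Y}\| \ge \omega \|\hat{Y}\|$.

By symmetry, assume that the left step comes first, so that $\omega^2 = \theta_2$. Let $(U, V)$ be the pair obtained after one iteration, and use Lemma~\ref{lem:cone}(i) to choose $\hat{U} \in \mathcal{U}_{s_1}$ with $L_{\hat{U}} \hat{Y} = \hat{Y}$. Then
\begin{equation*}
\|\tilde{Y}\| \;\ge\; \|R_V L_U Y\| \;\ge\; \omega \|L_U Y\| \;\ge\; \omega \|L_{\hat{U}} Y\| \;\ge\; \omega \|\hat{Y}\|.
\end{equation*}
The first inequality holds because each later step maximizes $\|L_U R_V Y\| = \|R_V L_U Y\|$ in one variable, over a set containing its current value. The second is \eqref{eq:right}. The third is the maximality in \eqref{eq:left} at the first step, where the right factor equals $I$. The fourth follows from the Cauchy--Schwarz inequality, since $\|\hat{Y}\|^2 = \langle Y, \hat{Y} \rangle = \langle L_{\hat{U}} Y, \hat{Y} \rangle$ by \eqref{eq:cone}.
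\qed
\end{proof}

We close the section with a geometric reading of this proof. The ranges of $L_U$ for $U \in \mathcal{U}_{s_1}$ together form the set of all $G$ with $\rank (P_1^\perp P_{23}^\perp G)^{\lu} \le s_1$. This is the tangent cone at $X$ for the single constraint $\rank Z^{\lu} \le k_1$ \cite{SU,OMAU}, and the same holds on the right. The first iteration of Algorithm~\ref{alg} is therefore an exact projection onto one matrix tangent cone, followed by an exact projection onto the other. The first projection loses nothing against $\hat{Y}$, because its cone contains $T$. The second retains at least the fraction $\omega$ of the norm and, by commutation, stays in the first cone.

\section{An Example of Equality}
\label{sec:example}
On random data with $n_1 = n_2 = n_3 = 5$, $(r_1, r_2) = (2, 2)$, and $(k_1, k_2) = (3, 3)$, the method was observed in \cite[\S 4]{VOV} to exceed its guarantee. For these same sizes, $\omega = 1/\sqrt{3}$ is nevertheless the best possible constant. With $e_{ijk} := e_i \otimes e_j \otimes e_k$ denoting the standard basis tensors, take
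\begin{equation*}
X := e_{111} + e_{222}, \qquad Y := e_{333} + e_{443} + e_{553} + \sqrt{3}\, e_{514}.
\end{equation*}
All four projections in \eqref{eq:coord} annihilate $Y$. Hence $A(V) = (P_V Y)^{\lu}$, $B(U) = (P_U Y)^{\ru}$, and $Y_\parallel(U, V) = P_U P_V Y$.

The right step comes first. The two nonzero columns of $Y^{\ru}$ are orthogonal and of equal norm, so it may return $V = e_3$. The three nonzero rows of $A(e_3)$ are orthonormal, so the left step may return $U = e_3$. As $B(e_3) = e_{333}^{\ru}$, all later steps may repeat these choices, which gives $\tilde{Y} = e_{333}$ and $\langle Y, \tilde{Y} \rangle = \|\tilde{Y}\| = 1$. On the other hand, $T$ contains $Y_\parallel(e_5, e_4) = \sqrt{3}\, e_{514}$, so \eqref{eq:cone} gives $\|\hat{Y}\|^2 \ge 6 - 3 = 3$. Together with Theorem~\ref{thm:main}, this shows that \eqref{eq:angle} is an equality.

\begin{thebibliography}{9}

\bibitem{GPY}
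Gao, B., Peng, R., Yuan, Y.: First-order methods on bounded-rank tensors converging to stationary points. arXiv:2503.04523 (2025)

\bibitem{K18}
Kutschan, B.: Tangent cones to tensor train varieties. Linear Algebra Appl. \textbf{544}, 370--390 (2018). arXiv:1705.10152

\bibitem{K19}
Kutschan, B.: Convergence of gradient methods on hierarchical tensor varieties. Ph.D. thesis, TU Berlin (2019)

\bibitem{LOV}
Lubich, C., Oseledets, I.V., Vandereycken, B.: Time integration of tensor trains. SIAM J. Numer. Anal. \textbf{53}(2), 917--941 (2015)

\bibitem{OMAU}
Olikier, G., Mlinari\'c, P., Absil, P.-A., Uschmajew, A.: The tangent cone to the real determinantal variety: various expressions and a proof. arXiv:2504.11382 (2025, revised 2026)

\bibitem{O}
Oseledets, I.V.: Tensor-train decomposition. SIAM J. Sci. Comput. \textbf{33}(5), 2295--2317 (2011)

\bibitem{RW}
Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

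\bibitem{SU}
Schneider, R., Uschmajew, A.: Convergence results for projected line-search methods on varieties of low-rank matrices via {\L}ojasiewicz inequality. SIAM J. Optim. \textbf{25}(1), 622--646 (2015)

\bibitem{VOV}
Vermeylen, C., Olikier, G., Van Barel, M.: An approximate projection onto the tangent cone to the variety of third-order tensors of bounded tensor-train rank. In: Geometric Science of Information (GSI 2023). Springer (2023). arXiv:2306.13360

\end{thebibliography}

\end{document}
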